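\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MH}{M_{\rm H}}
\newcommand{\MTV}{M_{\rm TV}}

\title{Tight Bounds for Identity Testing\\ of Bayesian Networks with Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of samples needed to test whether two unknown Bayesian networks are equal. Suppose they have $n$ nodes, alphabet $\Sigma$ and in-degree at most $d$, and let $D=|\Sigma|^{d+1}$. For networks on unknown and possibly different DAGs, we show that distinguishing $P=Q$ from Hellinger distance at least $\epsilon$ takes
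$\tilde\Theta\big(\min\{D^{3/4}n/\epsilon^2,\,D^{2/3}(n/\epsilon^2)^{4/3}\}\big)$
samples. The upper bound also holds in total variation distance. It removes the common-DAG assumption from the sample bound of Daskalakis and Pan, and the additive $n^2/\epsilon^4$ term from that of Canonne, Pote, Scarlett and Yang. The test takes exponential time in general, but polynomial time for trees, where it reduces the dependence on the alphabet from $|\Sigma|^{4.5}$ to the optimal $|\Sigma|^{1.5}$.

For networks on a common unknown DAG, we show that the sample complexity in total variation distance is
$\tilde\Theta\big(D^{1/2}n/\epsilon^2+\min\{D^{3/4}n/\epsilon,\,D^{2/3}(n/\epsilon)^{4/3}\}\big)$.
This improves the $\tilde O(D^{3/4}n/\epsilon^2)$ bound of Daskalakis and Pan with no increase in running time. It follows from a subadditivity inequality that mixes the two distances.
\end{abstract}

\section{Introduction}\label{sec:intro}

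Deciding whether two data sets come from the same source is one of the oldest tasks in statistics. If each observation has $n$ coordinates and the sources are arbitrary, it requires a number of observations exponential in $n$. The task becomes feasible when each coordinate depends directly on only a few others. In practice, however, we rarely know what these dependencies are, or whether they are the same in the two sources. This paper asks how many samples are needed in that situation.

We are given independent samples from two distributions $P,Q$ on $\Sigma^n$ and must distinguish, with error probability at most $1/3$,
\[ P=Q \qquad\text{from}\qquad {\rm dist}(P,Q)\ge\epsilon. \]
Following Daskalakis and Pan~\cite{DP17}, we call this \emph{identity testing}; it is also known as closeness or equivalence testing. The distance is either the total variation distance $\delta$ or the Hellinger distance $H$. Since $\delta\le\sqrt2H$, a test for $H$ gives a test for $\delta$.

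Both distributions are promised to be \emph{Bayesian networks}, or Bayes-nets, of in-degree at most $d$. That is, each has the form $\prod_v P_v(x_v\mid x_{\Pi_v})$, where $\Pi_v$ is the set of parents of $v$ in some DAG and $|\Pi_v|\le d$. Throughout, $K=|\Sigma|\ge2$, $1\le d<n$ and $D=K^{d+1}$. A tilde hides factors polylogarithmic in $n$, $D$ and $1/\epsilon$, which include powers of $d$. Two quantities will recur:
\[
\MH=\min\Big\{\frac{D^{3/4}n}{\epsilon^2},\ D^{2/3}\Big(\frac n{\epsilon^2}\Big)^{4/3}\Big\},\qquad
\MTV=\frac{D^{1/2}n}{\epsilon^2}+\min\Big\{\frac{D^{3/4}n}{\epsilon},\ D^{2/3}\Big(\frac n{\epsilon}\Big)^{4/3}\Big\}.
\]

The study of this problem began with \cite{DP17} and \cite{CDKS17}. Daskalakis and Pan proved that, for Bayes-nets on the \emph{same} DAG,
\begin{equation}\label{eq:DP}
H^2(P,Q)\le\sum_v H^2(P_{F_v},Q_{F_v}),\qquad F_v=\{v\}\cup\Pi_v,
\end{equation}
where a set in a subscript denotes a marginal. They deduced that $\tilde O(D^{3/4}n/\epsilon^2)$ samples suffice when the DAG is common but unknown; their argument in fact gives $\tilde O(\MH)$. They could handle different DAGs only for trees, using $\tilde O(K^{4.5}n/\epsilon^2)$ samples. The bounds of \cite{CDKS17} that are sublinear in $n$ need further assumptions, such as balancedness.

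Recently Canonne, Pote, Scarlett and Yang~\cite{CPSY26}, building on \cite{CY24}, treated arbitrary pairs of DAGs by comparing the entropies of small marginals. For binary alphabets they use $\tilde O(\MH+n^2/\epsilon^4)$ samples. The best lower bound we know of is $\Omega(2^{d/2}n/\epsilon^2)$, proved by Bhattacharyya, Canonne and Yang~\cite{BCY22} for binary alphabets and $d$ at most a small multiple of $\log n$. This leaves open whether different structures require more samples, and whether the right exponent of $D$ is $1/2$ or $3/4$.

\paragraph{Results and Techniques.} We prove the following.
\begin{itemize}
\item For Bayes-nets on unknown and possibly different DAGs, $\tilde O(\MH)$ samples suffice in either distance. In total variation, $\tilde O(D^{1/2}n/\epsilon^2+D^{7/8}n/\epsilon)$ samples also suffice. See Theorem~\ref{thm:main}.

\item For Bayes-nets on a common unknown DAG, $\tilde O(\MTV)$ samples and $\tilde O(n^{d+1}\MTV)$ time suffice in total variation. This saves a factor of at least $\min\{D^{1/4},1/\epsilon\}$, up to logarithms, over \cite[Theorem 4.2]{DP17}. See Theorem~\ref{thm:common}. The proof replaces \eqref{eq:DP} by an inequality that charges frequent configurations in Hellinger distance and rare ones in total variation (Theorem~\ref{thm:mixed}).

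\item For two unknown trees, $\tilde O(K^{1.5}n/\epsilon^2)$ samples and polynomial time suffice. See Theorem~\ref{thm:trees}. We localize the discrepancy onto three variables, rather than six as in \cite{DP17}, and ensure that both marginals are Markov chains (Theorem~\ref{thm:three}).

\item Even on a common unknown DAG, $\tilde\Omega(\MH)$ samples are necessary in Hellinger distance and $\tilde\Omega(\MTV)$ in total variation. This holds for all $K,d,n$ and all $\epsilon$ below an absolute constant. See Theorem~\ref{thm:lower}.
\end{itemize}
Up to logarithmic factors, these results settle the Hellinger problem in all three settings, and the total variation problem for a common DAG. For total variation with different DAGs, our bounds match when $\epsilon$ is constant and when $\epsilon\le D^{-3/8}$. We leave the intermediate range open.

Let us explain the first result. Entropy-based tests compare local entropies one at a time, to accuracy $\epsilon^2/n$, which costs $n^2/\epsilon^4$ samples. We instead compare the means of the single function $f=\log(P/Q)$ under $P$ and $Q$. It is a sum of $2n$ local terms, whose fluctuations largely cancel when $P$ is close to $Q$. We try every pair of DAGs and estimate the local terms for each.

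The difficulty is that, with fewer samples than learning requires, the terms cannot be estimated on rare configurations. For a single marginal, \cite{CPSY26} control the resulting bias by checking that $P$ and $Q$ nearly agree there. In our sum, one sample may contain many rare configurations, and such samples must be discounted to keep the variance small. The bias must then be checked \emph{after} discounting, although the discount depends on the two unknown DAGs. We use a discount that is geometric in the number of rare configurations. It is proportional to the probability that a random collection of neighborhoods isolates a given one of them. The bias is therefore bounded by an average of ordinary $\ell_1$ distances, all of which can be tested (Lemma~\ref{lem:isolation}).

\paragraph{Learning vs Testing.} One can also learn both networks, in exponential time, from $\tilde O(Dn/\epsilon^2)$ samples (see the discussion in \cite{CPSY26}). When $n/\epsilon^2\ge D$, the bound of \cite{CPSY26} is no better than this. Theorem~\ref{thm:main} gains at least $D^{1/4}$ over learning for all parameters, and $D^{1/2}$ in total variation for small $\epsilon$. This is a gain in samples only: our general test takes time $n^{O(dn)}$ times a quasi-linear function of the sample size, whereas that of \cite{CPSY26} is polynomial for fixed $d$. We do not know whether $\tilde O(\MH)$ samples suffice in polynomial time for different DAGs with $d\ge2$.

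\paragraph{Roadmap.} Section~\ref{sec:local} proves the mixed subadditivity inequality and the isolation lemma. Section~\ref{sec:trees} treats localization for two trees. Section~\ref{sec:testing} gives the tests, and Section~\ref{sec:lower} the lower bounds.

\section{Localization Using Hellinger and Total Variation}\label{sec:local}

We begin with notation. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\begin{definition}[\textbf{Distances}]
For distributions $p,q$ on a finite set,
\[ \delta(p,q)=\frac12\sum_a|p_a-q_a|,\qquad H^2(p,q)=\frac12\sum_a(\sqrt{p_a}-\sqrt{q_a})^2=1-\sum_a\sqrt{p_aq_a}. \]
Both $\delta$ and $H$ are metrics, and $H^2\le\delta\le\sqrt2H$.
\end{definition}

A \emph{cell} on a set $S$ of nodes is an assignment $a\in\Sigma^S$, and we write $P(a)$ for $P_S(a)$. We will use the following known chain rule.

\begin{lemma}[\textbf{Chain Rule}, {\cite{Jay09}, \cite[Lemma D.2]{FHQR24}}]\label{lem:chain}
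For Bayes-nets $P,M$ on the same DAG,
\[ H^2(P,M)\le7\sum_v\E_{x\sim P}\,H^2\big(P_v(\cdot\mid x_{\Pi_v}),M_v(\cdot\mid x_{\Pi_v})\big). \]
\end{lemma}

To pass from conditionals to marginals, note that for unit vectors $e,e'$ in any norm and $s,t\ge0$,
\begin{equation}\label{eq:norm}
s\|e-e'\|\le\|se-te'\|+|s-t|\le2\|se-te'\|.
\end{equation}

\begin{theorem}[\textbf{Mixed Subadditivity}]\label{thm:mixed}
Let $P,Q$ be Bayes-nets on the same DAG. For every choice of sets $A_v\subseteq\Sigma^{F_v}$,
\[ \delta(P,Q)\le6\Big(\sum_v\sum_{a\in A_v}\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2\Big)^{1/2}+\sum_v\sum_{a\in\Sigma^{F_v}\setminus A_v}|P(a)-Q(a)|. \]
\end{theorem}
\begin{proof}
Let $\mu_v$ be the measure on $\Sigma^{F_v}$ that equals $Q_{F_v}$ on $A_v$ and $P_{F_v}$ elsewhere. Let $M$ be the Bayes-net whose conditional $M_v(\cdot\mid\pi)$ is proportional to $\mu_v(\pi,\cdot)$, chosen arbitrarily if this vector is zero.

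Apply \eqref{eq:norm} in $\ell_2$ to the square roots of $P_{F_v}(\pi,\cdot)$ and $\mu_v(\pi,\cdot)$. Squaring and summing over $\pi$ gives
\[ \E_P\,H^2\big(P_v(\cdot\mid x_{\Pi_v}),M_v(\cdot\mid x_{\Pi_v})\big)\le2\sum_{a\in A_v}\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2. \]
By Lemma~\ref{lem:chain} and $\sqrt{2\cdot7\cdot2}<6$, the distance $\delta(P,M)$ is at most the first term of the claim.

Next couple $Q$ and $M$ one node at a time, in topological order, and consider the first disagreement. Together with \eqref{eq:norm} in $\ell_1$, this gives
\[ \delta(Q,M)\le\sum_v\E_Q\,\delta\big(Q_v(\cdot\mid x_{\Pi_v}),M_v(\cdot\mid x_{\Pi_v})\big)\le\sum_v\|Q_{F_v}-\mu_v\|_1, \]
which is the second term.
\end{proof}

A similar separation of frequent and rare coordinates is used for product distributions in \cite{CDKS17}.

Our second tool needs no factorization. It borrows the idea of isolating an element by random subsampling from Valiant and Vazirani~\cite{VV86}.

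\begin{definition}[\textbf{Isolated Marginals}]
Suppose some cells have been declared \emph{light}, and let $\cB$ be a collection of sets of nodes. For a light cell $a$ on a set $S\in\cB$, let
\[ P^\cB(a)=\Pr_{x\sim P}\big[x_S=a,\text{ and $x_{S'}$ is not light for any }S'\in\cB\setminus\{S\}\big]. \]
On all other cells $P^\cB$ is zero. These events are disjoint, so $P^\cB$ has total mass at most $1$.
\end{definition}

\begin{lemma}[\textbf{Isolation}]\label{lem:isolation}
Let $\cF$ be a collection of sets of nodes, and let $\nu(x)$ be the number of $S\in\cF$ for which $x_S$ is light. For $\theta\in(0,1]$ let $w(x)=(1-\theta)^{\nu(x)}$, where $0^0=1$. If $\|P^\cB-Q^\cB\|_1\le\gamma|\cB|$ for every $\cB\subseteq\cF$, then
\[ \sum_{S\in\cF}\ \sum_{a\in\Sigma^S\text{ light}}\Big|\sum_{x:\,x_S=a}\big(P(x)-Q(x)\big)w(x)\Big|\le(1-\theta)\gamma|\cF|. \]
\end{lemma}
\begin{proof}
Put each member of $\cF$ in $\cB$ independently with probability $\theta$. For a light cell $a$ on $S\in\cF$,
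\[ \E_\cB\big[P^\cB(a)-Q^\cB(a)\big]=\sum_{x:\,x_S=a}\big(P(x)-Q(x)\big)\,\theta(1-\theta)^{\nu(x)-1}. \]
The sum in the statement is therefore at most $\frac{1-\theta}\theta\,\E\|P^\cB-Q^\cB\|_1\le\frac{1-\theta}{\theta}\,\gamma\,\theta|\cF|$.
\end{proof}

\section{Three Nodes Suffice For Two Trees}\label{sec:trees}

In this section $P$ and $Q$ are Bayes-nets on trees $\cT_P$ and $\cT_Q$. This covers in-degree one, since a forest can be extended to a tree.

\begin{definition}[\textbf{Aligned Set}]
A set $U$ of two or three nodes is \emph{aligned} if it is contained in a path of $\cT_P$ and in a path of $\cT_Q$. Let $\eta$ be the maximum of $H(P_U,Q_U)$ over aligned sets.
\end{definition}

On an aligned set both marginals are Markov chains, possibly in different orders.

The \emph{closure} of a set $U$ in a tree consists of $U$ and the nodes of degree at least three in the subtree spanned by $U$. It has at most $2|U|$ elements. The marginal of a tree-structured distribution on a closure is again tree-structured. Its tree, the \emph{reduced tree}, is obtained by suppressing the other nodes of the spanned subtree, and may be rooted anywhere.

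We first show that a conditional independence of $P$ holds approximately for $Q$.

\begin{lemma}[\textbf{Transfer}]\label{lem:transfer}
Suppose that a node $b$ separates a node $y$ from a set $A$ in $\cT_P$, where $|A|\le10$ and $b,y$ are distinct nodes outside $A$. There is a distribution $M$ on these variables under which $X_A\to X_b\to X_y$ is a Markov chain and $H(M,Q_{A\cup\{b,y\}})\le26\eta$.
\end{lemma}
\begin{proof}
Color the component of $\cT_P\setminus\{b\}$ that contains $y$ red, and the other components blue. Let $W$ be the closure of $A\cup\{b,y\}$ in $\cT_Q$, so $|W|\le24$. Root its reduced tree at $b$.

Consider an edge $u\to v$ of this tree with one red and one blue endpoint. Then $u$ lies between $b$ and $v$ in $\cT_Q$, while $b$ lies between $u$ and $v$ in $\cT_P$. Hence $\{b,u,v\}$ is aligned, and
\[ Q_{b,u,v}=Q_{b,u}\,Q_{v\mid u},\qquad P_{b,u,v}=P_{b,u}\,P_{v\mid b}. \]
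By \eqref{eq:norm}, $\E_Q\,H^2\big(Q_{v\mid u}(\cdot\mid x_u),P_{v\mid b}(\cdot\mid x_b)\big)\le4\eta^2$.

In the factorization of $Q_W$, replace $Q_{v\mid u}$ by $P_{v\mid b}$ for every such edge, and call the result $M'$. Both $Q_W$ and $M'$ are Bayes-nets on the reduced tree with $b$ added as a parent of every other node. Lemma~\ref{lem:chain} gives $H^2(Q_W,M')\le7\cdot24\cdot4\eta^2\le(26\eta)^2$.

In $M'$, the conditional of each colored node involves only $b$ or a node of the same color. The red and blue variables are therefore independent given $X_b$. Take $M=M'_{A\cup\{b,y\}}$.
\end{proof}

\begin{theorem}[\textbf{Two Trees}]\label{thm:three}
Some aligned set $U$ satisfies $H^2(P_U,Q_U)\ge c\,H^2(P,Q)/n$.
\end{theorem}
\begin{proof}
By \cite[Corollary 3.1]{DP17}, there is a set $S$ of at most six nodes with $H^2(P_S,Q_S)\ge H^2(P,Q)/n$. List its closure in $\cT_P$ as $u_1,\dots,u_t$, where $t\le12$, in breadth-first order of the reduced tree. Let $e_i$ be the Hellinger distance between the marginals of $P$ and $Q$ on $\{u_1,\dots,u_i\}$. Then $e_1\le\eta$.

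For $i\ge2$, let $y=u_i$, let $b$ be its parent, and let $A$ consist of the other earlier nodes. Take $M$ from Lemma~\ref{lem:transfer}. Both $M$ and $P_{A,b,y}$ are Markov chains $X_A\to X_b\to X_y$, so \eqref{eq:DP}, with $(X_A,X_b)$ treated as one block as in \cite[Theorem 2.1]{DP17}, gives
\[ H(M,P_{A,b,y})\le H(M_{A,b},P_{A,b})+H(M_{b,y},P_{b,y})\le(26\eta+e_{i-1})+(26\eta+\eta). \]
Thus $e_i\le e_{i-1}+79\eta$, and $H(P_S,Q_S)\le e_t\le C\eta$.
\end{proof}

\section{Applications to Identity Testing}\label{sec:testing}

Our tests have an integer parameter $m\ge2$. For a large absolute constant $C_0$, put
\[ k=\min\{m,D\},\qquad L=\lceil C_0(d+1)\log(nKm)\rceil. \]
The two terms in the minima defining $\MH$ and $\MTV$ arise from the implication
\begin{equation}\label{eq:solve}
m\ge\min\{yD^{3/4},\,y^{4/3}D^{2/3}\}\quad\Longrightarrow\quad m\ge yD^{1/2}k^{1/4}.
\end{equation}
We sometimes draw $\Poi(m)$ samples; capping this number at $1000m$ changes probabilities negligibly. We also use the Poisson Poincar\'e inequality: if $N\sim\Poi(\lambda)$, then $\Var\,g(N)\le\lambda\,\E(g(N+1)-g(N))^2$.

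We first record the properties we need of the statistic of Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV14}.

\begin{lemma}[\textbf{Basic Test}]\label{lem:basic}
Let $p,q$ be nonnegative vectors, and suppose we observe independent counts $X_a\sim\Poi(mp_a)$ and $Y_a\sim\Poi(mq_a)$. Put
\[ \lambda_a=m(p_a+q_a),\qquad\kappa=\sum_a\min\{1,\lambda_a\},\qquad\Delta(p,q)=\sum_a\frac{m^2(p_a-q_a)^2}{2+\lambda_a}. \]
For every $u\ge1$ there is a test that rejects with probability at most $e^{-u}$ if $p=q$, and with probability at least $0.99$ if $\Delta(p,q)\ge C(\sqrt{\kappa u}+u)$.
\end{lemma}
\begin{proof}
Let $N_a=X_a+Y_a$, and let $B$ be the number of $a$ with $N_a>0$. Put $Z_a=(X_a-Y_a)^2/N_a-1$ if $N_a>0$, and $Z_a=0$ otherwise. Reject if $Z=\sum_aZ_a$ exceeds $2\sqrt{Bu}+2u$.

Given $N_a=j\ge1$, the difference $X_a-Y_a$ is a sum of $j$ independent signs of mean $t_a=(p_a-q_a)/(p_a+q_a)$. If $p=q$, the conditional moments of $Z_a+1$ are at most those of a squared standard Gaussian. The Chernoff bound for a $\chi^2$ variable with $B$ degrees of freedom \cite[Lemma 1]{LM00} therefore applies, and gives the first claim.

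In general, $\E[Z_a\mid N_a=j]=(j-1)t_a^2$ and $\Var[Z_a\mid N_a=j]\le2+4(j-1)t_a^2$. For $N\sim\Poi(\lambda)$,
\[ \E(N-1)_+=\lambda-1+e^{-\lambda}\ge\frac{\lambda^2}{2+\lambda},\qquad\Var(N-1)_+\le\lambda\min\{1,\lambda\}\le\frac{3\lambda^2}{2+\lambda}. \]
Hence $\E Z\ge\Delta(p,q)$ and $\Var Z\le2\kappa+7\E Z$. Since $\E B\le\kappa$, the second claim follows from the inequalities of Markov and Chebyshev.
\end{proof}

\begin{theorem}[Identity Testing on a \textbf{Common DAG}]\label{thm:common}
Let $P,Q$ be Bayes-nets on the same unknown DAG of in-degree at most $d$. We can distinguish $P=Q$ from $\delta(P,Q)\ge\epsilon$ with $\tilde O(\MTV)$ samples, in time $\tilde O(n^{d+1}\MTV)$.
\end{theorem}
\begin{proof}
Draw $\Poi(m)$ samples from each distribution. Run the Basic Test with $u=L$ on $P_S,Q_S$ for each nonempty set $S$ of at most $d+1$ nodes, and reject if any run rejects. There are at most $n^{d+1}$ runs, so when $P=Q$ we reject with probability at most $n^{d+1}e^{-L}\le0.01$.

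In each run $\kappa\le2k$. We therefore reject with probability at least $0.99$ unless $\Delta(P_{F_v},Q_{F_v})\le\Gamma:=CL\sqrt k$ for every $v$. Suppose these bounds hold, and let $A_v$ consist of the cells on $F_v$ with $\lambda_a\ge1$. Then
\[ \sum_{a\in A_v}\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2\le\sum_{a\in A_v}\frac{(P(a)-Q(a))^2}{P(a)+Q(a)}\le\frac{3\Gamma}m,
\qquad\sum_{a\notin A_v}|P(a)-Q(a)|\le\frac{\sqrt{3D\Gamma}}m, \]
where the last step is Cauchy--Schwarz. Theorem~\ref{thm:mixed} yields
\[ \delta(P,Q)\le C\sqrt L\,\Big(\sqrt{nD^{1/2}/m}+nD^{1/2}k^{1/4}/m\Big). \]
By \eqref{eq:solve}, this is less than $\epsilon$ for some $m=\tilde O(\MTV)$.
\end{proof}

For different DAGs we need nearly unbiased estimates of logarithms. We use the digamma function $\psi$, as in Grassberger's entropy estimator~\cite{Gra88}.

\begin{lemma}[\textbf{Logarithms}]\label{lem:log}
If $N\sim\Poi(\lambda)$ and $\lambda\ge1$, then $|\E\psi(N+1)-\log\lambda|\le e^{-\lambda}$ and $\Var\,\psi(N+1)\le2/\lambda$.
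\end{lemma}
\begin{proof}
Since $\psi(j+2)-\psi(j+1)=1/(j+1)$, we have $\frac{d}{d\lambda}\E\psi(N+1)=\E\frac1{N+1}=(1-e^{-\lambda})/\lambda$. The bias tends to zero as $\lambda\to\infty$, so it equals $\int_\lambda^\infty e^{-t}t^{-1}dt$. By the Poincar\'e inequality, the variance is at most $\lambda\E\frac1{(N+1)^2}\le\lambda\E\frac2{(N+1)(N+2)}\le2/\lambda$.
\end{proof}

\begin{theorem}[Identity Testing on \textbf{Arbitrary DAGs}]\label{thm:main}
Let $P,Q$ be Bayes-nets on unknown, possibly different DAGs of in-degree at most $d$. We can distinguish $P=Q$ from $H(P,Q)\ge\epsilon$ with $\tilde O(\MH)$ samples. We can distinguish $P=Q$ from $\delta(P,Q)\ge\epsilon$ with
\[ \tilde O\Big(\min\Big\{\MH,\ \frac{D^{1/2}n}{\epsilon^2}+\frac{D^{7/8}n}\epsilon\Big\}\Big) \]
samples. The guarantee for $P=Q$ holds even if this distribution is not a Bayes-net of in-degree at most $d$.
\end{theorem}
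\begin{proof}
All cells in this proof are on sets of at most $d+1$ nodes. Write $[y]_T$ for $y$ clipped to the interval $[-T,T]$. The test has four steps, each using $O(mL)$ fresh samples. It accepts if no step rejects.

\begin{enumerate}
\item \emph{Classify the cells.} Compute empirical distributions $\hat P,\hat Q$ from $CmL$ samples each, and let $\rho(a)=\max\{\hat P(a),\hat Q(a)\}$. Call $a$ \emph{heavy} if $\rho(a)\ge2/m$, and \emph{light} otherwise. Reject if some heavy cell has $\min\{\hat P(a),\hat Q(a)\}<\rho(a)/2$. Note that restrictions of heavy cells are heavy.

\item \emph{Compare the isolated marginals.} Draw $\Poi(m)$ samples from each distribution. For every nonempty collection $\cB$ of at most $2n$ nonempty sets of size at most $d+1$, run the Basic Test on $P^\cB,Q^\cB$ with $u=|\cB|L$. Reject if any run rejects. Within a run the counts are independent Poisson variables, because they count disjoint events.

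\item \emph{Estimate the logarithms of the conditionals.} Draw a stream of $12mL$ samples from $P$. For each node $v$, each set $\Pi\not\ni v$ of at most $d$ nodes, and each heavy cell $\pi$ on $\Pi$, let $s=mL\rho(\pi)$ and draw an independent $\Poi(s)$ number. Look at that many initial samples among those with $x_\Pi=\pi$, or at all of them if there are too few. For a cell $a=(\pi,b)$ on $\Pi\cup\{v\}$, let $N_a$ be the number of these with $x_v=b$. Define
\[ \ell^P_{v,\Pi}(a)=\psi(N_a+1)-\log s\quad\text{for heavy }a,\qquad\ell^P_{v,\Pi}(a)=0\quad\text{for every light }a. \]
Define $\ell^Q_{v,\Pi}$ in the same way, independently.

\item \emph{Try every pair of DAGs.} Draw $x^1,\dots,x^m$ from $P$ and $y^1,\dots,y^m$ from $Q$. Consider every pair of DAGs of in-degree at most $d$, with parent sets $\Pi_v,\Pi'_v$ and neighborhoods $F_v,F'_v$, and both values $\theta\in\{k^{-1/2},1\}$. Let $\cF$ be the collection of distinct sets among the $F_v$ and $F'_v$, and define $\nu$ and $w$ as in Lemma~\ref{lem:isolation}. Put
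\[ T=\sqrt{k/\theta},\qquad\hat f(x)=\sum_v\ell^P_{v,\Pi_v}(x_{F_v})-\sum_v\ell^Q_{v,\Pi'_v}(x_{F'_v}),\qquad\phi=w\cdot[\hat f]_{2T}, \]
and $V_i=\phi(x^i)-\phi(y^i)$. Reject if $\sum_iV_i>\big(2nL\sum_iV_i^2\big)^{1/2}$ for any of these choices.
\end{enumerate}

There are at most $(nK)^{d+1}+1$ cells. By Chernoff bounds, with probability $0.99$ every cell satisfies $|\hat P(a)-P(a)|\le0.1\max\{P(a),1/m\}$, and likewise for $Q$. We fix such an outcome of Step~1.

\medskip\noindent\emph{The case $P=Q$.} A heavy cell has $P(a)\ge1/m$, so its two estimates are within a factor $11/9$, and Step~1 does not reject. Step~2 rejects with probability at most $\sum_{r\ge1}(n^{d+1}e^{-L})^r\le0.01$. Given the outcome of Step~3, the $V_i$ are independent and symmetric. By Hoeffding's inequality, conditioned on their absolute values, each choice in Step~4 rejects with probability at most $e^{-nL}$. There are at most $2n^{2dn}$ choices, so Step~4 rejects with probability at most $0.01$. None of this uses a factorization.

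\medskip\noindent\emph{Preparations for the case $P\ne Q$.} We consider only the true pair of DAGs. We may assume from the outset that all conditional probabilities are at least $e^{-L}$. Indeed, mixing each conditional with the uniform distribution, with weight $Ke^{-L}$, moves $P$ and $Q$ by at most $nKe^{-L}$ in total variation. This changes the rejection probability by at most $0.01$, and changes $\delta(P,Q)$ and $H^2(P,Q)$ by at most $1/m$.

Let $R=P+Q$ and $f=\log(P/Q)$. Sums without an index run over $x\in\Sigma^n$. If Step~1 has not rejected, then
\begin{equation}\label{eq:cells}
P(a),Q(a)\in[\rho(a)/3,\,2\rho(a)]\ \text{ for heavy }a,\qquad P(a),Q(a)\le3/m\ \text{ for light }a.
\end{equation}
Each set carries at most $k$ heavy cells, since $\rho$ sums to at most $2$ on it. Its light cells have total $R$-mass at most $\min\{2,6D/m\}\le6k/m$. As $|\cF|\le2n$,
\begin{equation}\label{eq:nu}
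\sum R\nu\le12nk/m.
\end{equation}

For $\cB\subseteq\cF$ of size $r\ge1$, the vectors $P^\cB,Q^\cB$ are supported on at most $rD$ cells, each with $\lambda_a\le6$. Hence $\Delta(P^\cB,Q^\cB)\ge m^2\|P^\cB-Q^\cB\|_1^2/(8rD)$. Also $\kappa\le2rk$, so the threshold in Lemma~\ref{lem:basic} is at most $CrL\sqrt k$. Step~2 thus rejects with probability $0.99$ unless
\begin{equation}\label{eq:iso}
\|P^\cB-Q^\cB\|_1\le\gamma|\cB|\ \text{ for all }\cB\subseteq\cF,\qquad\text{where }\gamma=C\sqrt L\,D^{1/2}k^{1/4}/m.
\end{equation}
We assume \eqref{eq:iso} from now on. For a large absolute constant $C_1$, define
\[ \chi_\theta=\sum w\,\frac{(P-Q)^2}R,\qquad\alpha_\theta=\frac{C_1L^2n}m\Big(T+(1-\theta)D^{1/2}k^{1/4}\Big). \]
These quantities depend only on $P$, $Q$ and the outcome of Step~1. We will show that, if $\chi_\theta\ge\alpha_\theta$ for one of the two values of $\theta$, then Step~4 rejects with probability at least $0.9$.

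Fix such a $\theta$ and let $J=\sum(P-Q)w[f]_T$. We have $(P-Q)/R=\tanh(f/2)$. Since $T\ge1$, we also have $|\tanh(f/2)|\le|[f]_T|\le3T|\tanh(f/2)|$. Therefore
\begin{equation}\label{eq:J}
J\ge\chi_\theta\ge\alpha_\theta,\qquad\sum Rw[f]_T^2\le3TJ.
\end{equation}

\medskip\noindent\emph{The estimation error.} Generate the stream from $P$ in Step~3 as follows. Give each pair $(v,\pi)$, with $\pi\in\Sigma^{\Pi_v}$, its own infinite i.i.d.\ sequence from $P_v(\cdot\mid\pi)$. Produce each sample in topological order, always reading the next unused entry of the appropriate sequence. The samples are i.i.d.\ from $P$, and the values that Step~3 examines for $(v,\Pi_v,\pi)$ form a prefix of the sequence for $(v,\pi)$.

For heavy $\pi$ we have $s\ge2L$, and by \eqref{eq:cells} the expected number of occurrences of $\pi$ in the stream is at least $4s$. The same holds for $Q$. By Chernoff bounds, with probability $0.99$ there are never too few occurrences. We may therefore analyze the counts read directly from the infinite sequences. These counts are \emph{mutually independent} over all nodes, all cells and both networks.

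For a heavy cell $a=(\pi,b)$ on $F_v$, the count $N_a$ is Poisson with mean $sP_v(b\mid\pi)\ge mL\rho(a)/6\ge L/3$. By Lemma~\ref{lem:log}, $\ell^P_{v,\Pi_v}(a)$ estimates $\log P_v(b\mid\pi)$ with bias at most $e^{-L/3}$ and variance at most $12/(mL\rho(a))\le1/(mR(a))$. The same holds for $Q$. Thus
\[ h:=\hat f-f=g+\xi+e, \]
where $\xi=\hat f-\E\hat f$ is the noise, $e$ is the bias from heavy cells, and $g$ accounts for the terms omitted on light cells. We have $|e|\le2ne^{-L/3}\le1/m$. Within one DAG the neighborhoods are distinct, so $g(x)=\sum_{S\in\cF}g_S(x_S)$, where $|g_S|\le L$ and $g_S$ vanishes on heavy cells.

By Lemma~\ref{lem:isolation} and \eqref{eq:iso},
\[ \Big|\sum(P-Q)wg\Big|\le2nL(1-\theta)\gamma. \]
By $|g|\le L\nu$, the inequality $\nu(1-\theta)^\nu\le1/\theta$, and \eqref{eq:nu},
\[ \sum Rwg^2\le\frac{L^2}\theta\sum R\nu\le\frac{12L^2nT^2}m. \]
For the noise, let $S$ run through the $2n$ neighborhoods of the two DAGs. Independence gives $\E\sum R\xi^2\le2nk/m$. Together with Cauchy--Schwarz inside each cell, it also gives
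\[ \E\Big(\sum(P-Q)w\xi\Big)^2\le\sum_S\sum_{a\in\Sigma^S\text{ heavy}}\frac{\big(\sum_{x:\,x_S=a}(P(x)-Q(x))w(x)\big)^2}{mR(a)}\le\frac{2n\chi_\theta}m\le\frac{2nJ}m. \]
Apply Markov's inequality to these two expectations and recall that $J\ge\alpha_\theta$. If $C_1$ is large enough, then with probability $0.98$,
\begin{equation}\label{eq:h}
\Big|\sum(P-Q)wh\Big|\le\frac J4,\qquad\sum Rwh^2\le\frac{CL^2nT^2}m\le TJ.
\end{equation}

\medskip\noindent\emph{The final comparison.} Assume \eqref{eq:h}. Where $f\ge0$, monotonicity of clipping gives
\[ [f+h]_{2T}\ge\big[[f]_T+h\big]_{2T}\ge[f]_T+h-(h-T)_+\ge[f]_T+h-\frac{h^2}{4T}. \]
Where $f<0$, we symmetrically have $[f+h]_{2T}\le[f]_T+h+h^2/(4T)$. Since $P-Q$ has the sign of $f$,
\[ \mu:=\E V_i=\sum(P-Q)\phi\ge J+\sum(P-Q)wh-\frac1{4T}\sum Rwh^2\ge\frac J2. \]
Moreover $|[f+h]_{2T}|\le2|[f]_T|+|h|$, so \eqref{eq:J} and \eqref{eq:h} give $\E V_i^2\le2\sum R\phi^2\le52TJ\le104T\mu$.

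We have $m\mu\ge C_1L^2nT/2$. By the inequalities of Chebyshev and Markov, with probability $0.98$ both $\sum_iV_i\ge m\mu/2$ and $\sum_iV_i^2\le CmT\mu$. For large $C_1$ these imply that Step~4 rejects, as claimed.

\medskip\noindent\emph{Choosing $m$.} We have shown that the test rejects with probability at least $2/3$, provided that $\chi_\theta\ge\alpha_\theta$ for some $\theta$ whenever \eqref{eq:nu} holds. Suppose instead that $\chi_\theta<\alpha_\theta$ for both values. For $\theta=k^{-1/2}$ we have $T=k^{3/4}\le D^{1/2}k^{1/4}$. Using $1-w\le\theta\nu$ and \eqref{eq:nu},
\begin{equation}\label{eq:endH}
2H^2(P,Q)\le\sum\frac{(P-Q)^2}R\le\chi_\theta+\theta\sum R\nu\le\frac{CL^2nD^{1/2}k^{1/4}}m.
\end{equation}
For $\theta=1$, the weight $w$ is the indicator of $\{\nu=0\}$. Apply Cauchy--Schwarz separately on $\{\nu=0\}$ and $\{\nu\ge1\}$, and use \eqref{eq:nu} and \eqref{eq:endH}:
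\begin{equation}\label{eq:endTV}
2\delta(P,Q)\le\sqrt{2\chi_1}+\Big(\sum R\nu\cdot\sum\frac{(P-Q)^2}R\Big)^{1/2}\le CL\Big(\sqrt{\frac{nD^{1/2}}m}+\frac{nD^{7/8}}m\Big).
\end{equation}
By \eqref{eq:solve}, for some $m=\tilde O(\MH)$ the bound \eqref{eq:endH} contradicts each of $H(P,Q)\ge\epsilon$ and $\delta(P,Q)\ge\epsilon$. For some $m=\tilde O(D^{1/2}n/\epsilon^2+D^{7/8}n/\epsilon)$, the bound \eqref{eq:endTV} contradicts $\delta(P,Q)\ge\epsilon$.
\end{proof}

For trees we only need to run this test on three variables at a time.

\begin{theorem}[Identity Testing for \textbf{Two Trees}]\label{thm:trees}
Let $P,Q$ be Bayes-nets on unknown, possibly different trees. We can distinguish $P=Q$ from $H(P,Q)\ge\epsilon$, or from $\delta(P,Q)\ge\epsilon$, with
\[ \tilde O\big(\min\{K^{3/2}n/\epsilon^2,\ K^{4/3}(n/\epsilon^2)^{4/3}\}\big) \]
samples. The running time is $O(n^3)$ times a quasi-linear function of the sample size.
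\end{theorem}
\begin{proof}
For every set $U$ of two or three nodes, run the Hellinger test of Theorem~\ref{thm:main} on $P_U,Q_U$, with $|U|$ nodes, $d=1$ and distance $c\epsilon/\sqrt n$. Take the majority of $O(\log n)$ repetitions, sharing the samples among the sets. Reject if some set is rejected.

If $P=Q$, then with high probability every set is accepted, aligned or not, by the last assertion of Theorem~\ref{thm:main}. If $P$ and $Q$ are far apart, Theorem~\ref{thm:three} gives an aligned $U$ with $H(P_U,Q_U)\ge c\epsilon/\sqrt n$. Both marginals have in-degree one, so $U$ is rejected with high probability. On three nodes, Steps~2 and~4 enumerate only a constant number of choices, and only observed cells need to be stored. Each run therefore takes quasi-linear time.
\end{proof}

\section{Lower Bounds for Identity Testing}\label{sec:lower}

Our construction combines two known sources of hardness. One is to hide rare informative cells among more frequent uninformative ones, as in the closeness lower bounds of \cite{CDVV14,DK16}. The other is to hide the edges of the graph, as in \cite{CDKS17,BCY22}. Those papers use a random matching. We let each part of the network choose its hidden parent independently, which reduces the analysis to a single conditional table.

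\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
Let $r=\lfloor n/(d+1)\rfloor$, and let $\epsilon$ be at most a small absolute constant. For Bayes-nets $P,Q$ on a common unknown DAG of in-degree at most $d$:
\begin{enumerate}
\item[(a)] distinguishing $P=Q$ from $\delta(P,Q)\ge\epsilon$ requires $\Omega(D^{1/2}r/\epsilon^2)$ samples;
\item[(b)] distinguishing $P=Q$ from $H^2(P,Q)\ge\epsilon$ requires $\Omega\big(\min\{D^{3/4}r/\epsilon,\,D^{2/3}(r/\epsilon)^{4/3}\}\big)$ samples.
\end{enumerate}
Consequently, testing at Hellinger distance $\epsilon$ requires $\tilde\Omega(\MH)$ samples, and testing at total variation distance $\epsilon$ requires $\tilde\Omega(\MTV)$ samples.
\end{theorem}

The first consequence is (b) with $\epsilon^2$ in place of $\epsilon$. The second follows from (a), (b) and $\delta\ge H^2$. Both parts use the following family of networks.

Let $A=\lfloor K/2\rfloor$ and $B=\lfloor K^d/2\rfloor$, so that $A\le B$ and $D/9\le AB\le D$. A \emph{table} consists of distributions $p(\cdot\mid z)$ on $[B]$ for $z\in[A]$, a set $\cA\subseteq[A]\times[B]$ of \emph{active} pairs, and biases $\sigma(z,b)$. We will draw $(p,\cA)$ from a prior. The biases are then independent and uniform in $\{\pm\eta\}$ on $\cA$, for a parameter $\eta\le1$, and zero elsewhere. Draw $r$ independent tables, and independent uniform indices $j(1),\dots,j(r)\in[r]$.

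To sample from $P$, choose a uniform \emph{pointer} $z\in[A]$ and independent uniform signs $s_1,\dots,s_r$. For $j\le r$, node $j$ holds $(z,s_j)$. Then, independently for each $i\in[r]$, a block of $d$ further nodes encodes a pair $(b_i,t_i)\in[B]\times\{\pm1\}$, drawn with probability
\[ p_i(b_i\mid z)\,\frac{1+\sigma_i(z,b_i)\,s_{j(i)}\,t_i}2. \]
Any remaining nodes are constant. The distribution $Q$ is the same with all biases set to zero. The two distributions share a DAG of in-degree at most $d$: node $1$ is the parent of nodes $2,\dots,r$, and a node in block $i$ has as parents node $j(i)$ and the earlier nodes of its block.

We compare the random instances $(P,Q)$ and $(Q,Q)$, with $m$ samples from each distribution. The $2m$ pointers $z^1,\dots,z^{2m}$ have the same law in both cases, and we condition on them. Let $m_z$ be the number of pointers equal to $z$.

\begin{lemma}[\textbf{Hidden Parents}]\label{lem:hidden}
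Consider one block, with active set $\cA$ and observed values $\mathbf b=(b^1,\dots,b^{2m})$. For $a\in[A]\times[B]$, let $N_a$ be the number of $l\le m$ with $(z^l,b^l)=a$. Let $\cA'$ be a fresh draw from the posterior of $\cA$ given $\mathbf b$. Then the Kullback--Leibler divergence of the law of all the data under $(P,Q)$ from its law under $(Q,Q)$ satisfies
\[ 1+{\rm KL}\le\E\prod_{a\in\cA\cap\cA'}\big(1+\beta(N_a)\big),\qquad\text{where }\beta(N)=\sum_{i\ge1}\binom N{2i}\eta^{4i}. \]
\end{lemma}
\begin{proof}
Let $\mathbf s_1,\dots,\mathbf s_r\in\{\pm1\}^{2m}$ be the observed signs. They have the same law in both cases, and given them the blocks are i.i.d.\ in both cases. Hence ${\rm KL}=r\cdot{\rm KL}_1$, where ${\rm KL}_1$ is the divergence for the signs together with one block $(\mathbf b,\mathbf t)$.

The law of $\mathbf b$ is also the same in both cases, and is independent of the signs. With products of vectors taken coordinatewise, the likelihood ratio for one block is therefore
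\[ \frac1r\sum_{j=1}^r\cL(\mathbf b,\mathbf s_j\mathbf t),\qquad\cL(\mathbf b,\mathbf y)=\E\Big[\prod_{l\le m}\big(1+\sigma(z^l,b^l)y^l\big)\ \Big|\ \mathbf b\Big]. \]
Under $(Q,Q)$ and given $\mathbf b$, the vectors $\mathbf s_j\mathbf t$ are independent and uniform, and each summand has mean $1$. Bounding ${\rm KL}_1$ by the $\chi^2$-divergence gives ${\rm KL}_1\le(\E\cL^2-1)/r$.

Averaging over uniform $\mathbf y$ gives $\E\cL^2=\E\prod_a(1+\sigma(a)\sigma'(a))^{N_a}$, where $\sigma,\sigma'$ are independent draws from the posterior. Given the active sets, the signs of the biases are still independent and uniform. Averaging over them proves the claim.
\end{proof}

Given the table, the counts for each $z$ are multinomial, and are independent across $z$. Their factorial moments satisfy $\E\prod_a\binom{N_a}{i_a}\le\prod_{a=(z,b)}(m_zp(b\mid z))^{i_a}/i_a!$. Expanding the product, we obtain for every $q\ge0$
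\begin{equation}\label{eq:cosh}
\E\Big[\prod_{a\in\cA}\big(1+q\beta(N_a)\big)\ \Big|\ p,\cA\Big]\le\prod_{(z,b)\in\cA}\Big(1+q\big(\cosh(\eta^2m_zp(b\mid z))-1\big)\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we show that ${\rm KL}\le0.01$ with probability $0.99$ over the pointers, and that $P$ is far from $Q$ with probability at least $0.96$. By Pinsker's inequality, the two laws of the data are then within $0.1$ in total variation. A correct test would separate them by at least $2/3-1/3-0.04$, a contradiction.

\medskip\noindent\emph{Part (a).} Let $p(b\mid z)=1/B$, let every pair be active, and let $\eta=C\epsilon/\sqrt r$. The $r$ signs ${\rm sgn}(\sigma_i(z,b_i))\,s_{j(i)}t_i$ are i.i.d., with mean $\eta$ under $P$ and mean $0$ under $Q$. Hence $\delta(P,Q)\ge c\min\{1,\eta\sqrt r\}\ge\epsilon$.

With probability $0.99$ we have $\sum_zm_z^2\le100(2m+4m^2/A)$. Lemma~\ref{lem:hidden}, inequality \eqref{eq:cosh} with $q=1$, and $\cosh y\le e^{y^2/2}$ then give
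\[ \log(1+{\rm KL})\le\frac{\eta^4}{2B}\sum_zm_z^2\le\frac{100\eta^4m}B+\frac{200\eta^4m^2}{AB}. \]
Since $A\le B$ and $\eta\le1$, this is small enough whenever $m\le c\sqrt{AB}/\eta^2$.

\medskip\noindent\emph{Part (b).} If $D$ is bounded by a constant, the claim follows from (a) and $H^2\ge\delta^2/2$. So assume that $D$ is large, depending on the small constant $c_0$ below. Put $\eta=1$ and
\[ \omega=\frac{20000\,\epsilon}r\le\frac1r,\qquad m=\Big\lfloor c_0\min\Big\{\frac{D^{3/4}}\omega,\frac{D^{2/3}}{\omega^{4/3}}\Big\}\Big\rfloor, \]
\[ \Lambda=\frac mA,\qquad\lambda=\frac{\omega\Lambda}B\le1,\qquad\tau=\min\Big\{\frac12,\frac\Lambda B\Big\}. \]
For each $z$, the pair $(z,1)$ is inactive and has weight $\Lambda$. Every other pair is, independently, inactive with weight $1$ with probability $\tau$, and active with weight $\lambda$ otherwise. Let $W_z$ be the total weight of the pairs $(z,\cdot)$, and let $p(b\mid z)$ be the weight of $(z,b)$ divided by $W_z$. Then $W_z\ge\Lambda$ always, and $\E W_z\le3\Lambda$.

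We first bound the distance. Call $(i,z)$ \emph{good} if, in table $i$, we have $W_z\le300\Lambda$ and at least $B/4$ of the pairs $(z,\cdot)$ are active. This has probability at least $0.98$. By Markov's inequality, with probability $0.96$ at least half of all $(i,z)$ are good.

For a good $(i,z)$, the active pairs have conditional mass at least $\omega/1200$. Given $z$ and the signs, the affinity $1-H^2$ between the two laws of block $i$ is then at most $1-(1-2^{-1/2})\omega/1200\le1-\omega/5000$. Conditional affinities multiply over the blocks. If $r_z$ is the number of $i$ for which $(i,z)$ is good, then $r_z\omega\le1$ and
\[ H^2(P,Q)\ge\E_z\big[1-(1-\omega/5000)^{r_z}\big]\ge\frac{\omega\,\E_zr_z}{10000}\ge\frac{\omega r}{20000}=\epsilon. \]

We now bound the divergence. Since $A\le\sqrt D$, we have $\Lambda\ge c_0D^{1/6}/2$. Each $m_z$ has mean $2\Lambda$, so with probability $0.99$ all $m_z$ are at most $4\Lambda$. Consider a pair $a=(z,b)$ with $b\ge2$ and $N_a\ge2$. Given $\mathbf b$ and the status of all other pairs, Bayes' rule bounds the odds that $a$ is active by
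\[ \frac{1-\tau}\tau\,\lambda^2\Big(1+\frac1\Lambda\Big)^{m_z}\le\frac{e^4\lambda^2}\tau=:q. \]
Here $\lambda^2$ accounts for the observations of $a$, and the last factor for the change in $W_z$. It follows that any $i$ given pairs with $N_a\ge2$ all lie in $\cA'$ with posterior probability at most $q^i$. Since $\beta(0)=\beta(1)=0$, expanding the product in Lemma~\ref{lem:hidden} gives
\[ 1+{\rm KL}\le\E\prod_{a\in\cA}\big(1+q\beta(N_a)\big). \]
An active pair has $m_zp(b\mid z)\le4\lambda\le4$. By \eqref{eq:cosh},
\[ \log(1+{\rm KL})\le ABq(\cosh4\lambda-1)\le\frac{CD\lambda^4}\tau\le C\Big(\frac{\omega^4m^4}{D^3}+\frac{\omega^4m^3}{D^2}\Big)\le Cc_0^3. \]
Choosing $c_0$ small completes the proof.
\end{proof}

\end{document}
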